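# Sampling effects on statistical equivalence in high-dimensional Ornstein–Uhlenbeck processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how finely a $d$-dimensional Ornstein–Uhlenbeck (OU) process with an $s$-sparse drift matrix must be sampled for the sample to be as informative as the whole path, in every statistical problem at once. Let $\Delta_n$ be the sampling step and $\kappa=s\ln(ed^2/s)$. For every time horizon $T\ge d$, we prove that the Le Cam distance between the two experiments is of exact order $1\wedge\Delta_n\sqrt\kappa$. For symmetric drift matrices it is of exact order $1\wedge\Delta_n^2\sqrt\kappa$. In particular, no condition such as $n\Delta_n^2\to0$ is needed. An optimal reconstruction of the path has to move the observed points: filling in the gaps achieves exactly the orders $1\wedge\sqrt{\Delta_n\kappa}$ and $1\wedge\Delta_n\sqrt\kappa$, respectively. A different mechanism appears when $T<d$. For $s$ of order $d$ and $T\ge\ln^9d$, the critical step is $\sqrt{T\wedge d}/d$ up to logarithmic factors, so a longer record may be sampled more coarsely.

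**Contents.** 1 Introduction · 2 Main results · 3 The concentration inequalities · 4 Conclusions and outlook · 5 Proof of main results

## 1 Introduction

Large systems of interacting quantities, such as interbank exposures or membrane potentials, are often modelled by multivariate diffusions with a sparse interaction structure. The OU process is the benchmark for the statistical theory of such models. When a continuous record is available, Lasso, Dantzig and Slope estimators of its drift matrix are well understood [6, 10, 13].

Consider the stationary solution of

$$dX_t=-AX_t\,dt+dW_t,\qquad 0\le t\le T,\tag{1}$$

where $W$ is a $d$-dimensional Brownian motion and the unknown matrix $A$ has at most $s$ non-zero entries. We observe $\mathcal X=(X_{t_0},\dots,X_{t_n})$, with $t_i=i\Delta_n$ and $\Delta_n=T/n$.

Amorino, Pina and Podolskij [3] showed that the Lasso computed from $\mathcal X$ keeps its continuous-record rate if $d^4n\Delta_n^2\to0$. Dexheimer and Jeszka [9] weakened this to $sT\Delta_n^2\to0$, and allowed Lévy noise. These are sufficient conditions, and they concern the rates of particular estimators. We ask when the sampling effect is negligible for all purposes, including testing, support recovery and confidence statements. This amounts to computing the Le Cam distance between the sample and the path.

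For scalar diffusions, asymptotic equivalence of discrete and continuous observations was proved in [8, 14, 17]. On long horizons those results assume conditions of the type $n\Delta_n^2\to0$. We know of no earlier two-sided bound in growing dimension.

We show that, for $T\ge d$, the necessary and sufficient condition for equivalence is

$$s\ln(ed^2/s)\,\Delta_n^2\to0 .$$

It does not involve $n$ or $T$, and it is weaker than the conditions of [3, 9]. We obtain the exact non-asymptotic order of the distance, for general and for symmetric matrices. We also prove that the answer changes for short horizons.

The closest phenomena we know of concern independent data. Le Cam [15] and Mammen [16] studied the information in additional observations. Axelrod et al. [4] determined how far an i.i.d. sample can be artificially enlarged, including for sparse Gaussian means. It was shown in [5] that keeping the original observations can be suboptimal. In our problem the missing data are bridges, which are not copies of the observed data. Moreover, the number $d^2$ of parameters may be as large as $T^2$, and we make no approximation by a Gaussian shift.

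Our upper bound transports a sufficient statistic along a velocity field built by Malliavin calculus. Acting on a sufficient statistic is also the strategy of [4], and representing the addition of noise by a velocity field is standard in optimal transport [2]. We pass from local to global bounds by sample splitting, as in [19]. Our main lower bound follows the posterior while the midpoints of the grid are gradually revealed, in the manner of stochastic localization [12].

Section 2 states the results, and Section 3 gives the concentration inequalities that we need. Section 4 lists open questions. All remaining proofs are in Section 5.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|_0$ counts the non-zero entries, and $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm nuc}$ are the Frobenius, operator and nuclear norms. The norm of $H^1=H^1([0,T];\mathbb R^d)$ is given by $\|f\|_{H^1}^2=\int_0^T(|f|^2+|\dot f|^2)\,dt$.

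The laws of the path and of $\mathcal X$ are $\mathbb P_A$ and $\mathbb P_A^n$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. We set

$$\kappa=s\ln(ed^2/s),\qquad K_A=A-A^\top,\qquad V_A=A^\top A .$$

The positive constants $c$, $C$, $\Delta_0$, and those implicit in $\asymp$, depend only on the numbers $M$ and $L$ below. The constant $\Delta_0$ is taken sufficiently small.

### 1.2 Assumptions

The following assumptions hold throughout.

**Assumption 1.** We have $d\ge2$ and $2d\le s\le d^2$, and $0<M<L$ are fixed. The parameter set $\mathbb A$ is either

$$\mathbb A_s=\{A:\ \|A\|_0\le s,\ \|A\|_{\rm op}\le L,\ \langle Ax,x\rangle\ge M|x|^2\text{ for all }x\}$$

or the subset $\mathbb A_s^{\rm sym}$ of its symmetric elements. We put $\epsilon=\Delta_n$ in the first case and $\epsilon=\Delta_n^2$ in the second.

**Assumption 2.** The process is stationary, and $T\ge1$ unless stated otherwise.

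**Remark 1.1.** Assumption 1 imposes the Lipschitz and monotonicity conditions of [3] on the drift $x\mapsto Ax$. The stationary covariance then lies between $I/(2L)$ and $I/(2M)$. Since $\|e^{-tA}\|_{\rm op}\le e^{-Mt}$, variation of constants and Young's inequality give

$$|f(0)|^2+\int_0^T|\dot f+Af|^2dt\asymp\|f\|_{H^1}^2\qquad(T\ge1/3).\tag{2}$$

Thus the Cameron–Martin norm of $\mathbb P_A$ is equivalent to the $H^1$ norm, uniformly in $d$ and $T$. In particular, the standard deviation of a linear functional of $X$ is comparable to its norm on $H^1$.

## 2 Main results

The sample is a function of the path, so the Le Cam distance between the two experiments is

$$\mathfrak d_n(\mathbb A)=\inf_{\mathcal K}\ \sup_{A\in\mathbb A}{\rm TV}(\mathcal K\mathbb P_A^n,\mathbb P_A),$$

where $\mathcal K$ ranges over Markov kernels from samples to continuous paths. We call $\mathcal K$ a *completion* if its output passes through all the observed points. Let $\mathfrak c_n(\mathbb A)$ be the same infimum taken over completions. It is a version of Le Cam's insufficiency [15].

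### 2.1 Main results for long horizons

We begin with $T\ge d$. Up to constants this includes the regime of [3], where $T$ is at least of order $\kappa$.

**Theorem 2.1.** *For all $T\ge d$ and $n\ge1$,*

$$\mathfrak d_n(\mathbb A_s)\asymp1\wedge\Delta_n\sqrt\kappa,\qquad \mathfrak d_n(\mathbb A_s^{\rm sym})\asymp1\wedge\Delta_n^2\sqrt\kappa .$$

**Theorem 2.2.** *For all $T\ge d$ and $n\ge1$,*

$$\mathfrak c_n(\mathbb A_s)\asymp1\wedge\sqrt{\Delta_n\kappa},\qquad \mathfrak c_n(\mathbb A_s^{\rm sym})\asymp1\wedge\Delta_n\sqrt\kappa .$$

The upper bounds are proved in Section 5.3 and the lower bounds in Section 5.4.

**Corollary 2.3.** *Consider any sequence of models with $T\ge d$. The sample and the path are asymptotically equivalent over $\mathbb A_s$ if and only if $\kappa\Delta_n^2\to0$, and over $\mathbb A_s^{\rm sym}$ if and only if $\kappa\Delta_n^4\to0$.*

*Moreover, every procedure based on the path has a counterpart based on the sample whose risk differs by at most $C\epsilon\sqrt\kappa$. This holds uniformly over $A\in\mathbb A$ and over losses with values in $[0,1]$.*

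*Proof.* Apply Theorem 2.1, and compose the procedure with a nearly optimal kernel. ∎

**Remark 2.4.** Given the endpoints, the likelihood depends on the path through $\int X_tX_t^\top dt$ and the Lévy areas. Sampling loses a fraction of order $\Delta_n^2$ of the information in the first statistic, as in the scalar case [1]. It loses a fraction of order $\Delta_n$ of the information in the areas, which are hard to recover from a grid [7]. The areas drop out when $A$ is symmetric. This explains the two values of $\epsilon$.

**Remark 2.5.** Suppose that $\kappa^{-1}\ll\Delta_n\ll\kappa^{-1/2}$. Then the experiments are asymptotically equivalent over $\mathbb A_s$, but no method of inserting bridges between the observations reproduces the law of the path.

### 2.2 Main results for short horizons

The restriction $T\ge d$ in Theorem 2.1 cannot be dropped.

**Theorem 2.6.**

*(i) If $1\le T\le d$, then $\mathfrak d_n(\mathbb A_s)\le C\Delta_n\sqrt{\kappa d/T}$.*

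*(ii) If $d\to\infty$, $\ln^9d\le T\le d$ and $\Delta_n\ge\sqrt T\,(\ln d)^4/d$, then $\mathfrak d_n(\mathbb A_s)\to1$.*

The two parts are proved in Sections 5.3 and 5.5.

**Remark 2.7.** For $s$ of order $d$ and $T\ge\ln^9d$, Theorems 2.1 and 2.6 place the critical step at $\sqrt{T\wedge d}/d$, up to logarithmic factors. It increases with the horizon until $T=d$, whereas the steps allowed in [3, 9] decrease. The reason is that for $T\ll d$ the score matrix is close to a matrix of low rank. Its many small singular values are sensitive to the behaviour of the path between observations.

## 3 The concentration inequalities

From now on we write $\Delta=\Delta_n$. In this section $T\ge1/3$ and $\Delta\le\Delta_0$. For a path $X$, let $\underline X_t=X_{t_{i-1}}$ on $[t_{i-1},t_i)$, and define

$$\mathcal N_0(X)=\Big\|\int_0^TX_tX_t^\top dt\Big\|_{\rm op},\qquad \mathcal N_1(X)=\mathcal N_0(X-\underline X).$$

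Let $\mathbf X$ and $\mathbf D$ be the $d\times n$ matrices with columns $\sqrt\Delta\,X_{t_{i-1}}$ and $X_{t_i}-X_{t_{i-1}}$.

**Proposition 3.1.** *Let $X$ be a continuous Gaussian process with mean $\bar m\in H^1$. Suppose that the standard deviation of every linear functional of $X$ is at most $C$ times its norm on $H^1$. Then*

$$\big\|\mathcal N_0(X)+\|\mathbf X\|_{\rm op}^2\big\|_{L^4}\le C\big(T+d+\|\bar m\|_{H^1}^2\big),$$

$$\big\|\mathcal N_1(X)+\Delta\|\mathbf D\|_{\rm op}^2\big\|_{L^4}\le CT\Delta+C\Delta^2\big(d+\|\bar m\|_{H^1}^2\big).$$

**Proposition 3.2.** *Let $Z$ be a Gaussian $N\times m$ matrix with $N\ge20m$ and arbitrary mean. If the joint covariance of its entries dominates the identity, then $\|\lambda_{\min}(Z^\top Z)^{-1}\|_{L^8}\le C/N$.*

The last result supplies a pilot estimator.

**Proposition 3.3.** *There is an estimator $\widehat A(\mathcal X)$, with values in a finite subset of $\mathbb A$, such that $\sup_{A\in\mathbb A}\mathbb E_A\|\widehat A-A\|_2^2\le C\kappa/T$.*

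The proofs use standard tools and are given in Section 5.6.

## 4 Conclusions and outlook

For $T\ge d$, the loss caused by sampling a sparse OU process is $\Delta_n\sqrt\kappa$ in general and $\Delta_n^2\sqrt\kappa$ in the reversible case, up to constants and truncation at one. For shorter horizons the loss can be much larger.

Three questions remain open. First, our optimal kernel uses $s$, $M$ and $L$, and we do not claim that it can be simulated in polynomial time. Second, for $T<d$ our bounds match only up to logarithmic factors, and only when $s$ is of order $d$. Third, the proofs use the Gaussian structure of (1), so they do not cover the general linearly parametrized drift of [3].

## 5 Proof of main results

### 5.1 The bridge as an exponential family

Fix $\bar A,A\in\mathbb A$, and let $T\ge1/3$ and $\Delta\le\Delta_0$. Let $\mathcal G$ be the Euclidean space of $d\times2d$ matrices $g=[g_1,g_2]$ with $g_1$ antisymmetric and $g_2$ symmetric. In the symmetric case we also require $g_1=0$. Define a $\mathcal G$-valued statistic $S$ by

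$$\langle g,S\rangle=-\frac12\int_0^T\langle g_1X_t,dX_t\rangle-\frac12\int_0^T\langle g_2X_t,X_t\rangle dt .$$

Put $h=[K_A-K_{\bar A},V_A-V_{\bar A}]$. Then $\|h\|_2\le C\|A-\bar A\|_2$ and $\|h\|_{\rm op}\le C$.

Let $\mathbb B_A$ be the law $\mathbb P_A$ conditioned on $X_0=x$ and $X_T=y$. By Itô's formula, the symmetric part of $A$ contributes only a function of $(x,y)$ to the stochastic integral in Girsanov's formula. Hence

$$d\mathbb B_A/d\mathbb B_{\bar A}\propto e^{\langle h,S\rangle}.$$

Under $\mathbb B_{\bar A}$ we have $X=\bar m+\xi$, where $\xi$ is centred Gaussian with Cameron–Martin space

$$\mathbb H=H_0^1,\qquad\|f\|_{\mathbb H}^2=\int_0^T|\dot f+\bar Af|^2dt.$$

The mean $\bar m$ minimizes the same integral among paths from $x$ to $y$. By (2), $\|\bar m\|_{H^1}\le C(|x|+|y|)$.

Let $D$ and $\delta$ be the Malliavin derivative and divergence with respect to $\xi$; see [18]. Integration by parts in time gives $D\langle g,S\rangle=Q_gX$, where

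$$\langle Q_gX,f\rangle_{\mathbb H}=-\int_0^T\big(\langle g_1X,\dot f\rangle+\langle g_2X,f\rangle\big)dt,\qquad f\in\mathbb H.\tag{3}$$

The restriction of $Q_g$ to $\mathbb H$ is self-adjoint and Hilbert–Schmidt. Moreover $\langle(I-Q_h)f,f\rangle_{\mathbb H}=\int|\dot f+Af|^2dt$, so (2) gives

$$cI\preceq I-Q_h\preceq CI.\tag{4}$$

Let $\mathbb H_2\subset\mathbb H$ consist of the functions that vanish on the grid, and let $\mathbb H_1$ be its orthogonal complement. Denote the projections by $P_1,P_2$, and write $\xi=\xi_1+\xi_2$ accordingly. Given $(x,y)$, observing $\mathcal X$ is the same as observing $\xi_1$.

For $f\in\mathbb H_2$ we may replace $X$ by $X-\underline X$ in the first term of (3), and $\|f\|_{L^2}\le\Delta\|\dot f\|_{L^2}$. Therefore

$$\|P_2Q_gX\|_{\mathbb H}^2\le C\|g\|_2^2\,\mathcal R(X),\qquad\|P_2Q_h\|_{\rm op}\le C\Delta,\tag{5}$$

where $\mathcal R=\mathcal N_1+\Delta^2\mathcal N_0$ in the general case and $\mathcal R=\Delta^2\mathcal N_0$ in the symmetric case. The Gaussian logarithmic Sobolev inequality, applied to $\xi_2$, now yields

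$${\rm KL}\big(\mathbb P_A(\cdot|\mathcal X)\,\big\|\,\mathbb P_{\bar A}(\cdot|\mathcal X)\big)\le C\|A-\bar A\|_2^2\ \mathbb E_A[\mathcal R(X)|\mathcal X].\tag{6}$$

### 5.2 The local transport

Inequality (6) controls the error of inserting bridges with parameter $\bar A$. For $T\ge d$, the next result gains a further factor $\sqrt\epsilon$.

**Proposition 5.1.** *Let $T\ge1/3$ and $\Delta(1\vee d/T)\le\Delta_0$. In the symmetric case suppose also that $T\ge d/3$. For each $\bar A\in\mathbb A$ there is a kernel $\mathcal K_{\bar A}$ from samples to paths which preserves the two endpoints and has the following property. For every $A\in\mathbb A$ and almost every $(x,y)$,*

$${\rm TV}(\mathcal K_{\bar A}\mathbb B_A^n,\mathbb B_A)\le C\rho\,\epsilon\sqrt{T\vee d}\,\|A-\bar A\|_2,\qquad\rho=1+\frac{|x|^2+|y|^2}d.$$

*Here $\mathbb B_A^n$ is the law of $\mathcal X$ under $\mathbb B_A$.*

*Proof.* The symbol $\mathbb E$ refers to $\mathbb B_{\bar A}$.

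**Step 1: an interpolation.** For $\tau\in[0,1]$, let $J_\tau=P_1+\tau P_2$ and $X^\tau=\bar m+\xi_1+\tau\xi_2$. For fixed $\xi_1$, expand $S=S^{(0)}+S^{(1)}+S^{(2)}$ into Wiener chaoses in $\xi_2$. Put

$$S_\tau=S^{(0)}+\tau S^{(1)}+\tau^2S^{(2)}.$$

Then $S_1=S$, the variable $S_0$ is a function of $\mathcal X$, and

$$D\langle g,S_\tau\rangle=J_\tau Q_gX^\tau,\qquad\partial_\tau\langle g,S_\tau\rangle=\delta(P_2Q_gX^\tau).\tag{7}$$

Define a probability measure $\mathbb Q_\tau$, with expectation $\mathbb E_\tau$, by

$$d\mathbb Q_\tau=L_\tau(S_\tau)\,d\mathbb B_{\bar A},\qquad L_\tau(\sigma)=e^{\langle h,\sigma\rangle-\psi(\tau)},$$

where $\psi(\tau)$ normalizes. Note that $\mathbb Q_1=\mathbb B_A$.

Under $\mathbb Q_\tau$ the variable $\xi$ is Gaussian, with precision $\Pi_\tau=I-J_\tau Q_hJ_\tau$ and mean $\Pi_\tau^{-1}J_\tau Q_h\bar m$. By (4), $cI\preceq\Pi_\tau\preceq CI$. In particular, the density has a moment of some order larger than one, which justifies differentiation in $\tau$. The covariance of $X^\tau$ lies between $cP_1$ and $CI$, and its mean has squared $H^1$ norm at most $C\rho d$.

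Define a random symmetric operator $\Gamma$ on $\mathcal G$ by

$$\langle g,\Gamma g\rangle=\|P_2Q_gX^\tau\|_{\mathbb H}^2.$$

By (5), Proposition 3.1 and the assumptions on $T$ and $\Delta$,

$$\big\|\,\|\Gamma\|_{\rm op}\big\|_{L^4(\mathbb Q_\tau)}\le C\rho T\epsilon.\tag{8}$$

**Step 2: comparison at $\tau=0$.** Integrate out $\xi_2$. Up to a constant, the logarithm of the density ratio of $\xi_1$ under $\mathbb Q_1$ and $\mathbb Q_0$ is

$$\tfrac12\langle u,(I-P_2Q_hP_2)^{-1}u\rangle_{\mathbb H},\qquad u=P_2Q_hX^0.$$

By (4) and (5), its gradient has norm at most $C\Delta\|u\|_{\mathbb H}$. Apply the logarithmic Sobolev inequality, Pinsker's inequality and (8). Since $\Delta\le\sqrt\epsilon$, we get

$${\rm TV}(\mathbb B_A^n,\mathbb Q_0^n)\le C\Delta\sqrt{\rho T\epsilon}\,\|h\|_2\le C\epsilon\sqrt{\rho T}\,\|h\|_2,\tag{9}$$

where $\mathbb Q_0^n$ is the law of $\mathcal X$ under $\mathbb Q_0$.

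**Step 3: a vector field.** Let $\delta_\tau$ be the adjoint of $D$ under $\mathbb Q_\tau$. We construct random elements $F_g\in\mathbb H$, linear in $g$ and not depending on $A$, such that

$$\langle D\langle g,S_\tau\rangle,F_g\rangle_{\mathbb H}=\tau\langle g,\Gamma g\rangle,\qquad\|\delta_\tau F_g\|_{L^2(\mathbb Q_\tau)}\le C\rho\epsilon\sqrt{T\vee d}\,\|g\|_2.\tag{10}$$

Cut $[0,T]$ into $N=\lceil40(T\vee d)\rceil$ blocks of length $\ell=T/N$. On block $j$, set $\vartheta=\pi(t/\ell-j+1)$ and $e_j=\sqrt\ell\sin\vartheta$. Set $e_j=0$ elsewhere. Let $Z$ be the $N\times2d$ matrix with rows

$$\Big(\ell^{-1}\int\dot e_jX^\tau dt,\ \ \ell^{-2}\int e_jX^\tau dt\Big).$$

We first check that $Z$ is non-degenerate. A linear combination of its entries with unit coefficient vector $(a_j,b_j)_j$ is a functional $\int\langle\phi,X^\tau\rangle dt$, where

$$\phi=\ell^{-3/2}(\pi a_j\cos\vartheta+b_j\sin\vartheta)\quad\text{on block }j.$$

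Testing against $\ell^2\phi\sin\vartheta$ shows that its norm on $\mathbb H$ is at least $c$. Its norm on $\mathbb H_2$ is at most $C\Delta/\ell\le C\Delta_0$. Hence its norm on $\mathbb H_1$ is at least $c/2$. The covariance of $Z$ under $\mathbb Q_\tau$ is therefore bounded below, and Proposition 3.2 gives

$$\|\lambda^{-1}\|_{L^8(\mathbb Q_\tau)}\le C/N,\qquad\lambda=\lambda_{\min}(Z^\top Z).\tag{11}$$

Let $P_*g=[g_1,0]$ in the general case and $P_*g=g$ in the symmetric case. Write $P_*\Gamma g=[G_1,G_2]$, and set

$$G=[\ell^{-1}G_1,\ell^{-2}G_2],\qquad Z^+=(Z^\top Z)^{-1}Z^\top,\qquad B=-GZ^+.$$

With $B_j$ the columns of $B$, define

$$U_g=\sum_je_jB_j,\qquad F_g=(\tau P_1+P_2)U_g+P_2Q_{g-P_*g}X^\tau.$$

By (3) and $BZ=-G$, we have $\langle Q_gX^\tau,U_g\rangle_{\mathbb H}=\langle P_*g,\Gamma g\rangle$. Since $J_\tau(\tau P_1+P_2)=\tau I$, the identity in (10) follows from (7).

We turn to the bound in (10). The second term of $F_g$ vanishes in the symmetric case. In the general case it is affine in $\xi$, so the $L^2$ norm of its divergence is at most $C$ times its own $L^2$ norm. Since $g-P_*g=[0,g_2]$, the latter is at most

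$$C\Delta\|g\|_2\,(\mathbb E_\tau\mathcal N_0(X^\tau))^{1/2}\le C\Delta\sqrt{\rho(T\vee d)}\,\|g\|_2 .$$

Write the first term as $\sum_\alpha B_\alpha f_\alpha$. Here $\alpha=(i,j)$, $f_\alpha=(\tau P_1+P_2)e_\alpha$, and $e_\alpha$ is $e_j$ times the $i$th coordinate vector. The map $B\mapsto\sum B_\alpha f_\alpha$ is bounded by $C$ from the Frobenius norm to $\mathbb H$. The usual formula for the second moment of a divergence gives

$$\mathbb E_\tau\Big(\delta_\tau\sum_\alpha B_\alpha f_\alpha\Big)^2\le C\,\mathbb E_\tau\|B\|_2^2+\mathbb E_\tau\sum_\alpha\|\partial_{f_\alpha}B\|_2^2.\tag{12}$$

Shifting $\xi$ by $f_\alpha$ shifts $X^\tau$ by $\tau e_\alpha$. This changes a single entry of $Z$, by $\tau/2$, and different $\alpha$ correspond to different entries. We also have

$$dZ^+=-Z^+(dZ)Z^++(Z^\top Z)^{-1}(dZ)^\top(I-ZZ^+).$$

Summing over the entries of $Z$ gives $\sum_\alpha\|G\,\partial_{f_\alpha}Z^+\|_2^2\le CN\|G\|_2^2/\lambda^2$. The right side of (12) is thus at most

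$$C\,\mathbb E_\tau\Big[\frac{\|G\|_2^2+\|DG\|_{\rm HS}^2}\lambda+\frac{N\|G\|_2^2}{\lambda^2}\Big].$$

Either $G_2=0$ or $\ell\asymp1$, so (8) gives $\|G\|_{L^4(\mathbb Q_\tau)}\le C\rho N\epsilon\|g\|_2$. Since $G$ is a Gaussian polynomial of degree two, $DG$ satisfies the same bound. By (11), the last display is at most $C\rho^2N\epsilon^2\|g\|_2^2$. Replacing $Z^\top Z$ by $Z^\top Z+\eta I$ and letting $\eta\downarrow0$ shows that $B\in\mathbb D^{1,2}$, which justifies the calculation. This proves (10).

**Step 4: the kernel.** Define $w_\tau\in\mathcal G$ by $\langle g,w_\tau\rangle=\delta F_g$. Let $\varphi$ be smooth with compact support. By (7) and duality,

$$\partial_\tau\mathbb E\varphi(S_\tau)=\tau\,\mathbb E\,{\rm Tr}\big(\Gamma\nabla^2\varphi(S_\tau)\big)=\mathbb E\langle\nabla\varphi(S_\tau),w_\tau\rangle.$$

The second equality uses the polarized identity in (10) and the symmetry of the Hessian. Hence the laws of $S_\tau$ solve the continuity equation with velocity $v_\tau(\sigma)=\mathbb E[w_\tau|S_\tau=\sigma]$. This velocity is square integrable, by (10) with $A=\bar A$.

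We use the superposition principle [2, Theorem 8.2.1]. It states that a weakly continuous curve of probability measures on a Euclidean space, solving the continuity equation with a velocity that is square integrable in time and space, is the curve of marginals of a random absolutely continuous integral curve of that velocity.

We obtain a process $(\sigma_\tau)$ with $\sigma_\tau\overset d=S_\tau$ and $\dot\sigma_\tau=v_\tau(\sigma_\tau)$. To make its law measurable in $(x,y)$, apply the principle to $(X_0,X_T,S_\tau)$ under $\mathbb P_{\bar A}$, with zero velocity in the first two components.

The kernel $\mathcal K_{\bar A}$ works as follows.

1. Compute $S_0$ from the sample.
2. Draw $\sigma_1$ from its conditional law given $\sigma_0=S_0$.
3. Draw a path from $\mathbb B_{\bar A}(\cdot\,|S=\sigma_1)$.

If the input has law $\mathbb Q_0^n$, then the law of $(\sigma_0,\sigma_1)$ is reweighted by $L_0(\sigma_0)$. Reweighting it by $L_1(\sigma_1)$ instead would give the output law $\mathbb B_A$. Therefore

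$${\rm TV}(\mathcal K_{\bar A}\mathbb Q_0^n,\mathbb B_A)\le\mathbb E|L_1(\sigma_1)-L_0(\sigma_0)|\le\int_0^1\mathbb E_\tau|\delta F_h-\psi'(\tau)|\,d\tau,\tag{13}$$

where we differentiated $L_\tau(\sigma_\tau)$ and used Jensen's inequality.

By (7) and (10),

$$\delta F_h=\delta_\tau F_h+\tau\langle h,\Gamma h\rangle,\qquad\psi'(\tau)=\tau\,\mathbb E_\tau\langle h,\Gamma h\rangle.$$

Only the fluctuation of $\langle h,\Gamma h\rangle$ thus enters (13). Its derivative is $2J_\tau Q_hP_2Q_hX^\tau$. The Poincaré inequality, (5) and (8) give

$${\rm Var}_\tau\langle h,\Gamma h\rangle\le C\Delta^2\rho T\epsilon\|h\|_2^2\le C\rho T\epsilon^2\|h\|_2^2.$$

Together with (10), this bounds (13) by $C\rho\epsilon\sqrt{T\vee d}\,\|h\|_2$. Adding (9) completes the proof. ∎

### 5.3 Proof of the upper bounds

We prove that $\mathfrak d_n(\mathbb A)\le C\epsilon\sqrt{\kappa(1\vee d/T)}$, with $T\ge d$ in the symmetric case. This covers Theorem 2.1 and Theorem 2.6(i). If $\Delta(1\vee d/T)>\Delta_0/3$, the bound is trivial because $\kappa\ge d\ge1\vee d/T$.

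Otherwise, split $[0,T]$ at $t_{\lfloor n/2\rfloor}$. Both parts have length at least $T/3$. Compute the estimator $\widehat A$ of Proposition 3.3 from the first part, and apply $\mathcal K_{\widehat A}$ to the second part.

Given the first part and $X_T$, the second part is a bridge. By Proposition 5.1 and the Cauchy–Schwarz inequality, the total variation error is at most

$$C\epsilon\sqrt{T\vee d}\ \mathbb E_A\big[\rho\,\|\widehat A-A\|_2\big]\le C\epsilon\sqrt{\kappa(1\vee d/T)},$$

since $\mathbb E_A\rho^2\le C$.

Up to this error, we now hold a sample on the first part and a path on the second. Compute a new pilot from the grid values of that path, and apply the corresponding kernel to the first part. The triangle inequality gives the claim.

For Theorem 2.2 we may assume $\Delta\le\Delta_0$. Compute $\widehat A$ from the whole sample and draw a path from $\mathbb P_{\widehat A}(\cdot|\mathcal X)$. This is a completion. By (6), Pinsker's inequality and Propositions 3.1 and 3.3, its error is at most

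$$C\big(\mathbb E_A\|\widehat A-A\|_2^2\ \mathbb E_A\mathcal R(X)\big)^{1/2}\le C\sqrt{\epsilon\kappa}.\qquad∎$$

### 5.4 Proof of the lower bounds for long horizons

Let $T\ge d$. Assume for now that $\Delta\le\Delta_0$, and put $a=(M+L)/2$.

#### 5.4.1 The prior

Antisymmetric perturbations of the identity were used for minimax lower bounds in [10, 13]. We also need to control their operator norm.

**Lemma 5.2.** *There is a finite set $\Theta\subset\mathbb A$ of matrices $aI+H$ with the following properties.*

1. *$H$ is antisymmetric in the general case and symmetric in the symmetric case.*
2. *Distinct elements satisfy $\|A-A'\|_2^2\asymp\kappa/T$.*
3. *If $\mathbf A$ is uniform on $\Theta$, every randomized estimator based on the path differs from $\mathbf A$ with probability at least $1/8$.*

*Proof.* Let $m=\lfloor d/2\rfloor$, $r=\lfloor s/4\rfloor\wedge m^2$ and $q=r/(2m^2)$. Let $\omega$ be an $m\times m$ matrix with independent entries, equal to $\pm1$ with probability $q/2$ each and to zero otherwise.

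The entries of $\sqrt{\ln(e/q)}\,\omega$ have bounded subgaussian norm. Suppose that $r$ exceeds a suitable absolute constant. By [20, Theorem 4.4.5] and Chebyshev's inequality, with probability at least $1/2$,

$$r/4\le\|\omega\|_0\le r,\qquad\sqrt{\ln(e/q)}\,\|\omega\|_{\rm op}\le C\sqrt m .$$

Each such matrix has probability at most $(q/2)^{r/4}$. For a small absolute $\eta>0$, a Hamming ball of radius $\eta r$ contains at most $(e/(\eta q))^{\eta r}\le(2/q)^{r/8}$ matrices. We can therefore select at least $\frac12(2/q)^{r/8}$ of them at mutual Hamming distance greater than $\eta r$. If $r$ is bounded, then so is $\kappa$, and we take two opposite matrices with a single non-zero entry.

Set

$$H=\gamma\sqrt{\frac{\ln(e/q)}T}\begin{pmatrix}0&\omega\\ \mp\omega^\top&0\end{pmatrix},$$

padded with zeros if $d$ is odd. Since $T\ge d$, we have $aI+H\in\mathbb A$ for a small constant $\gamma$. Moreover $|\Theta|\ge2$ and $\ln|\Theta|\ge c\kappa$.

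These matrices are normal, so their stationary covariance is $(A+A^\top)^{-1}$. Girsanov's formula gives ${\rm KL}(\mathbb P_A\|\mathbb P_{A'})\le C\gamma^2\kappa$, which is at most $\frac14\ln|\Theta|$ for small $\gamma$. Fano's inequality, in the form with the binary entropy, gives property 3. ∎

#### 5.4.2 Revealing the midpoints

Let $\zeta$ be the $d\times n$ matrix with columns

$$\Delta^{-1/2}\big(2X_{t_i-\Delta/2}-X_{t_{i-1}}-X_{t_i}\big).$$

Let $Y_t=t\zeta+\beta_t$ for $t\in[0,1]$, where $\beta$ is an independent matrix Brownian motion. Put $\mathcal F_t=\sigma(\mathcal X,(Y_u)_{u\le t})$ and $u_t^A=\mathbb E_A[\zeta|\mathcal F_t]$.

**Lemma 5.3.** *For every $A\in\Theta$ and $t\in[0,1]$, with $\mathbb P_A$-probability at least $31/32$,*

$$\|u_t^{A'}-u_t^A\|_2^2\ge c\epsilon\kappa\quad\text{for all }A'\in\Theta\setminus\{A\}.$$

*Proof.* Given $\mathcal X$, the matrix $\zeta$ has mean $\mu_A$ and independent Gaussian columns with a common covariance $\Sigma_A$. Rescale one sampling interval to $[0,1]$, and let

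$$\mathcal L=-\partial^2-\Delta K_A\partial+\Delta^2V_A.$$

The mean of the bridge solves $\mathcal Lf=0$. Its covariance is $\Delta\mathcal L^{-1}$, with Dirichlet boundary conditions. If $G_0$ is the Dirichlet Green operator of $-\partial^2$, then

$$\mathcal L^{-1}=\sum_{j\ge0}\big[G_0(\Delta K_A\partial-\Delta^2V_A)\big]^jG_0 .$$

The series converges because $G_0$ and $G_0\partial$ are bounded on $H_0^1[0,1]$. We have $(G_01)(\frac12)=\frac18$ and $\int_0^1G_0(\frac12,u)\,\partial_uG_0(u,\frac12)\,du=0$. Hence

$$\mu_A=\Delta^{-1/2}\Big(\frac\Delta4K_A+r_2(A)\Big)\mathbf D-\Delta^{-1}\Big(\frac{\Delta^2}4V_A+r_3(A)\Big)\mathbf X,\qquad\Sigma_A=I+\tilde r_2(A).$$

Each remainder with index $j$ is a series of words of degree at least $j$ in $\Delta A$ and $\Delta A^\top$, with geometrically bounded coefficients. It is therefore bounded by $C\Delta^j$ in operator norm, and it is $C\Delta^j$-Lipschitz in $A$ for the Frobenius norm.

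Gaussian conditioning gives $u_t^A=(I+t\Sigma_A)^{-1}(\mu_A+\Sigma_AY_t)$. Thus

$$(I+t\Sigma_{A'})(u_t^{A'}-u_t^A)=\mu_{A'}-\mu_A+(\Sigma_{A'}-\Sigma_A)(Y_t-tu_t^A).\tag{14}$$

With probability at least $31/32$, we have $\|Y_t-tu_t^A\|_{\rm op}\le C\sqrt n$, and all $d$ singular values of $\mathbf D$ and of $\mathbf X$ lie in $[c\sqrt T,C\sqrt T]$. To see this, we argue as follows.

- Under $\mathbb P_A$, the matrix $Y_t-tu_t^A$ has independent centred Gaussian columns with covariance at most $I$, and $n\ge d$.
- The upper bounds on the singular values follow from Proposition 3.1.
- For the lower bound on $\mathbf D$, apply Proposition 3.2 to every second column, divided by $\sqrt\Delta$.
- For the lower bound on $\mathbf X$, split the grid into $\lfloor1/(100\Delta)\rfloor$ interlaced subgrids, each with at least $20d$ points. Apply Proposition 3.2 to each, and average using the convexity of $1/\lambda_{\min}$.

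In the last two items, the covariance lower bounds follow from (2) by testing against hat functions.

On this event the right side of (14) equals

$$\frac{\sqrt\Delta}4(K_{A'}-K_A)\mathbf D-\frac\Delta4(V_{A'}-V_A)\mathbf X,$$

up to an error of Frobenius norm at most $C\Delta^{3/2}\sqrt T\|A'-A\|_2$. In the general case $K_{A'}-K_A=2(A'-A)$, and the first term dominates. In the symmetric case that term vanishes, and $\|A'^2-A^2\|_2\ge2M\|A'-A\|_2$. In both cases the norm is at least $c\sqrt{\epsilon T}\|A'-A\|_2$, and Lemma 5.2 concludes. ∎

#### 5.4.3 The lower bound in Theorem 2.1

Suppose first that $\epsilon\sqrt\kappa\le1$. Let $p_t$ and $p_*$ be the posterior laws of $\mathbf A$ given $\mathcal F_t$ and given the path. Put $b_A=\mathbb E_A\ln p_*(A)$. We claim that

$$\mathbb E|\ln p_t(\mathbf A)-b_{\mathbf A}|\le C\sqrt\kappa,\qquad0\le t\le1.\tag{15}$$

By Girsanov's formula and integration by parts, the derivative of $\ln(d\mathbb P_{A'}/d\mathbb P_A)$ along $f\in H^1$ is bounded by

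$$C\|A'-A\|_2\|f\|_{H^1}\big(\mathcal N_0(X)^{1/2}+|X_0|+|X_T|\big).$$

The derivative of $-\ln p_*(A)$ is a convex combination of these derivatives. The Poincaré inequality and Proposition 3.1 give

$${\rm Var}_A\ln p_*(A)\le C(\kappa/T)(T+d)\le C\kappa.$$

Next let $\iota=\ln p_*(\mathbf A)-\ln p_t(\mathbf A)$. Its mean is at most the conditional mutual information $I(\mathbf A;X|\mathcal X)$. By (6), with any fixed $\bar A\in\Theta$, this is at most $C\epsilon\kappa$. Since $\mathbb Ee^{-\iota}=1$, we get $\mathbb E|\iota|\le C\epsilon\kappa+2\le C\sqrt\kappa$. This proves (15).

We now construct a bounded decision problem. Let $\chi(x)=(1+e^{-x})^{-1}$, and let $R$ be $32$ times the right side of (15). Define the convex functions

$$\phi_A(z)=\int_0^z\chi\Big(\frac{\ln v-b_A}R\Big)dv,\qquad\Phi(p)=\sum_{A\in\Theta}\phi_A(p(A)).$$

An action is a positive probability vector $q$ on $\Theta$. Its utility under $A$ is

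$$\phi_A'(q(A))+\Phi(q)-\sum_{A'}q(A')\phi_{A'}'(q(A'))\in[-1,1].$$

By convexity, the best expected utility under a posterior $p$ is $\Phi(p)$. The observation $\mathcal F_1$ can be simulated from the path, so

$$2\,\mathfrak d_n(\mathbb A)\ge\mathbb E\Phi(p_1)-\mathbb E\Phi(p_0).$$

Put $\bar u_t=\sum_Ap_t(A)u_t^A$. The filtering equation reads

$$dp_t(A)=p_t(A)\langle u_t^A-\bar u_t,\ dY_t-\bar u_tdt\rangle,$$

and $Y_t-\int_0^t\bar u_v\,dv$ is a Brownian motion. Itô's formula gives

$$\mathbb E\Phi(p_1)-\mathbb E\Phi(p_0)=\frac1{2R}\int_0^1\mathbb E\Big[\chi'\Big(\frac{\ln p_t(\mathbf A)-b_{\mathbf A}}R\Big)\|u_t^{\mathbf A}-\bar u_t\|_2^2\Big]dt.\tag{16}$$

Fix $t$, and let $\widetilde A$ minimize $\|u_t^A-\bar u_t\|_2$ over $\Theta$. By Lemma 5.2, $\widetilde A\ne\mathbf A$ with probability at least $1/8$. If this occurs together with the event of Lemma 5.3, then

$$\|u_t^{\mathbf A}-\bar u_t\|_2\ge\tfrac12\|u_t^{\mathbf A}-u_t^{\widetilde A}\|_2\ge c\sqrt{\epsilon\kappa}.$$

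By (15), the argument of $\chi'$ lies in $[-1,1]$ with probability at least $31/32$. All three events hold with probability at least $1/16$. Hence (16) is at least $c\epsilon\kappa/R$, which is of order $\epsilon\sqrt\kappa$.

It remains to remove the restrictions $\Delta\le\Delta_0$ and $\epsilon\sqrt\kappa\le1$. Let $\Delta_1$ be the largest step satisfying both. Refining the grid can only decrease $\mathfrak d_n$. If $\Delta>\Delta_1$, refine it to a step in $[\Delta_1/2,\Delta_1]$ to obtain $\mathfrak d_n\ge c$. ∎

#### 5.4.4 The lower bound in Theorem 2.2

For $\Delta>\Delta_0$ we use $\mathfrak c_n\ge\mathfrak d_n\ge c$. Otherwise, note that the error of a completion $\mathcal K$ at $A$ equals

$$\mathbb E_A{\rm TV}\big(\mathcal K(\mathcal X,\cdot),\mathbb P_A(\cdot|\mathcal X)\big).$$

Let $\mathbf A'$ be a conditionally independent copy of $\mathbf A$ given $\mathcal X$. The triangle inequality gives

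$$2\,\mathfrak c_n(\mathbb A)\ge\mathbb E\,{\rm TV}\big(\mathbb P_{\mathbf A}(\cdot|\mathcal X),\mathbb P_{\mathbf A'}(\cdot|\mathcal X)\big).$$

By Lemma 5.2 and Lemma 5.3 with $t=0$, we have $\|\mu_{\mathbf A}-\mu_{\mathbf A'}\|_2\ge c\sqrt{\epsilon\kappa}$ with probability at least $3/32$. Project $\zeta$ on the direction of this difference. Its two conditional laws are Gaussian with variances of order one. Their total variation distance is therefore at least $c(1\wedge\sqrt{\epsilon\kappa})$. ∎

### 5.5 Proof of the lower bound for short horizons

We prove Theorem 2.6(ii). By refining the grid we may assume that $\Delta\le2\sqrt T(\ln d)^4/d$. Put $m=\lfloor d/5\rfloor$ and $a=(M+L)/2$. For large $d$ we then have $\Delta\le\Delta_0$ and $n\ge20m$.

**Step 1: a submodel.** Consider blocks $Y\in\mathbb R^m$ and $Z\in\mathbb R^{4m}$, stationary on $(-\infty,T]$, with

$$dY=-aY\,dt+dW',\qquad dZ=(-aZ+BY)\,dt+dW''.$$

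Any remaining coordinates are independent scalar OU processes with coefficient $a$.

The rows of $B$ are independent. Row $r$ has the single entry $\mu u_r$ in column $j_r$. Here $\mu=1/(\sqrt T\ln d)$, and $(u_r,j_r)$ is uniform on $[-1,1]\times\{1,\dots,m\}$. With probability tending to one, no column is chosen more than $\ln d$ times. On that event $\|B\|_{\rm op}\le(T\ln d)^{-1/2}$, and the drift matrix belongs to $\mathbb A_s$.

Let $\mathcal D^0$ and $\mathcal D^1$ consist of the sample and of the path, respectively, each enlarged by $Y$ on $(-\infty,T]$. Given $Y$, the data $\mathcal D^\nu$ reveal an orthogonal projection $P^\nu$ of the white noise model $BY\,dt+dW''$.

- The range of $P^0$ is spanned by $e^{at}1_{(-\infty,0)}$ and the functions $e^{at}1_{[t_{i-1},t_i)}$.
- The range of $P^1$ is spanned by $e^{at}1_{(-\infty,0)}$ and $L^2[0,T]$.

Put $G^\nu=\int(P^\nu Y)(P^\nu Y)^\top dt$. The likelihood is

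$$\exp\big(\langle B,z^\nu\rangle-\tfrac12{\rm Tr}(BG^\nu B^\top)\big),\qquad z^\nu=BG^\nu+\eta^\nu,$$

where, given $Y$ and $B$, the rows of $\eta^\nu$ are independent $\mathcal N(0,G^\nu)$ vectors.

Each $G^\nu$ is the Gram matrix of $m$ independent centred Gaussian elements whose covariance has norm at most $C$ and trace at most $CT$. Hence $\mathbb E\|G^\nu\|_2^2\le Cm^2T$, and $\max_jG_{jj}^\nu\le CT$ with probability tending to one. In particular,

$$\|BG^\nu\|_{\rm nuc}\le\|B\|_{\rm op}{\rm Tr}\,G^\nu=O_{\mathbb P}(m\sqrt T).\tag{17}$$

Let $\lambda_j^\nu$ be the eigenvalues of $G^\nu$ in decreasing order. Freezing $Y$ on $i$ equal subintervals of $[0,T]$ costs at most $CmT^2/i$ in mean squared $L^2$ norm, and leaves a Gram matrix of rank at most $i+1$. Thus $\mathbb E\sum_{j>i+1}\lambda_j^1\le CmT^2/i$. Together with $\mathbb E\,{\rm Tr}\,G^1\le CmT$, this gives

$$\mathbb E\lambda_j^0\le\mathbb E\lambda_j^1\le CmT^2/j^2.\tag{18}$$

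**Step 2: a gap in nuclear norm.** We show that

$$\mathbb E\|\eta^1\|_{\rm nuc}-\mathbb E\|\eta^0\|_{\rm nuc}\ge c\Delta m^2,\qquad{\rm Var}\|\eta^\nu\|_{\rm nuc}\le Cm^2.\tag{19}$$

By rotation invariance, $\|\eta^\nu\|_{\rm nuc}$ has the law of $\|\Xi\,{\rm diag}(\sqrt{\lambda^\nu})\|_{\rm nuc}$, where $\Xi$ is an independent standard Gaussian $4m\times m$ matrix. The vector $\sqrt{\lambda^\nu}$ is a $C$-Lipschitz function of $Y$ for its Cameron–Martin norm. The Poincaré inequality therefore bounds the variance by $\mathbb E\,{\rm Tr}\,G^\nu+C\,\mathbb E\|\Xi\|_2^2\le Cm^2$.

For a positive diagonal matrix $v$, operator monotonicity of the square root gives

$$\partial_{v_j}\|\Xi v\|_{\rm nuc}=v_j^{-1}\big((v\Xi^\top\Xi v)^{1/2}\big)_{jj}\ge\sigma_{\min}(\Xi).$$

By Gordon's inequality, $\mathbb E\sigma_{\min}(\Xi)\ge\sqrt m$. With Weyl's inequality, the difference in (19) is at least

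$$\sqrt m\ \mathbb E\sum_j\Big(\sqrt{\lambda_j^1}-\sqrt{\lambda_j^0}\Big)\ge\frac{\sqrt m}2\,\mathbb E\Big[\lambda_{\min}(G^1-G^0)\sum_j(\lambda_j^1)^{-1/2}\Big].$$

By (18), the last sum exceeds $cm^{3/2}/T$ with probability at least $3/4$.

Let $\phi_i$ be the $L^2$-normalization of $e^{-at}\sin(2\pi t/\Delta)1_{[t_{i-1},t_i)}$. These functions are orthonormal and lie in the range of $P^1-P^0$. Hence $G^1-G^0\succeq\sum_iy_iy_i^\top$, where $y_i=\int\phi_iY\,dt$. Testing against the same sine functions in (2) shows that the joint covariance of the $y_i$ dominates $c\Delta^2I$. By Proposition 3.2, $\lambda_{\min}(G^1-G^0)\ge cT\Delta$ with probability at least $3/4$. This proves (19).

**Step 3: a decision problem that detects the gap.** Let $J=\lceil10\ln d\rceil$, let $\mathsf L_i$ be the Legendre polynomials, and put

$$w=\sum_{i\le J}(2i+1)\mathsf L_i'(0)\,\mathsf L_i.$$

For $u$ uniform on $[-1,1]$, we have $\mathbb E[w(u)p(u)]=p'(0)$ for every polynomial $p$ of degree at most $J$. Since $|\mathsf L_i'(0)|\le i$, we also have $\mathbb Ew(u)^2\le CJ^4$.

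An action is a $4m\times m$ matrix $O$ with $\|O\|_{\rm op}\le1$. Its payoff is

$$\Lambda(O)=\frac m\mu\sum_rw(u_r)\,O_{rj_r}.$$

We claim that, uniformly over randomized actions based on $\mathcal D^\nu$,

$$\Lambda(O)=\langle\eta^\nu,O\rangle+O_{\mathbb P}(m\sqrt T\ln^3d).\tag{20}$$

We drop the index $\nu$. Under the posterior, the pairs $(u_r,j_r)$ are independent. Their densities with respect to the prior are $f_{rj}(u)/\bar f_r$, where

$$f_{rj}(u)=\exp\big(\mu uz_{rj}-\tfrac12\mu^2u^2G_{jj}\big)$$

and $\bar f_r$ is the prior mean of $f_{rj}(u)$.

With probability tending to one, $\max G_{jj}\le CT$ and $\max|z_{rj}|\le C\sqrt{T\ln d}$. Then all the $f_{rj}$ take values in $[\frac12,2]$ on $[-1,1]$, and they are bounded by $2$ on the complex disc of radius $2$. Taylor expansion gives

$$\mathbb E_u[w(u)f_{rj}(u)]=\mu z_{rj}+O(J^22^{-J}).$$

Consequently, the posterior mean of $\Lambda(O)$ is $\langle{\rm diag}(\bar f)^{-1}z,O\rangle+o(1)$. Its posterior variance is at most

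$$C\frac{m^2}{\mu^2}J^4\frac{\|O\|_2^2}m\le Cm^2T\ln^6d.$$

It remains to remove the factors $\bar f_r$. Given $Y$, the variable $\bar f_r$ is the likelihood ratio of the prior mixture for row $r$ against a zero row. Under the zero row, on the event $\max G_{jj}\le CT$,

$$\mathbb E\big[(\bar f_r-1)^2\big|Y\big]=\frac1{m^2}\sum_{j,j'}\mathbb E_{u,u'}\big(e^{\mu^2uu'G_{jj'}}-1\big)\le\frac{C\mu^4}{m^2}\|G\|_2^2 .$$

On $\{\bar f_r\le2\}$, the mixture is at most twice the null law. Hence the vector $\bar f^{-1}-1$ has Euclidean norm $O_{\mathbb P}(\mu^2\sqrt{mT})$.

Expand $\eta=\sum_j\sqrt{\lambda_j}\,\Xi_jv_j^\top$ in the eigenvectors $v_j$ of $G$, where the $\Xi_j$ are standard Gaussian vectors. By (18),

$$\|{\rm diag}(\bar f^{-1}-1)\eta\|_{\rm nuc}\le|\bar f^{-1}-1|\,\max_{r,j}|\Xi_{rj}|\sum_j\sqrt{\lambda_j}=O_{\mathbb P}(m\sqrt T).$$

Together with (17), this proves (20).

**Step 4: conclusion.** Given a path on $[0,T]$, let $O$ be the polar factor of $\int_0^T(dZ+aZ\,dt)Y^\top$.

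For the true path, this matrix differs from $z^1$ by a rank-one matrix of norm $O_{\mathbb P}(m)$, which comes from $Z_0$. By (17), (19) and (20),

$$\Lambda(O)\ge\mathbb E\|\eta^1\|_{\rm nuc}-O_{\mathbb P}(m\sqrt T\ln^3d).$$

For the output of any kernel applied to the sample, $O$ is a randomized action based on $\mathcal D^0$. Hence

$$\Lambda(O)\le\mathbb E\|\eta^0\|_{\rm nuc}+O_{\mathbb P}(m\sqrt T\ln^3d).$$

The two expectations differ by at least $c\Delta m^2\ge c'm\sqrt T\ln^4d$. The two joint laws of parameter and path are therefore at total variation distance $1-o(1)$, uniformly over kernels. Since the prior gives mass $1-o(1)$ to $\mathbb A_s$, we conclude that $\mathfrak d_n(\mathbb A_s)\to1$. ∎

### 5.6 Proof of the concentration inequalities

*Proof of Proposition 3.1.* Each of the four quantities has the form $\sup_{|v|=1}\|\mathcal T(v^\top X)\|^2$, for a linear map $\mathcal T$ from scalar paths to a Hilbert space. The norm of $\mathcal T$ on $H^1$ is at most $C$ for the first two quantities and at most $C\Delta$ for the last two. This controls the contribution of the mean.

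By Anderson's inequality, we may replace the centred part by a constant multiple of $d$ independent copies of a scalar stationary OU process $U$ with coefficient one. The quantity $\mathbb E\|\mathcal TU\|^2$ is at most $CT$ in the first case and $CT\Delta$ in the second. Chevet's inequality [20] and the equivalence of Gaussian moments bound the $L^4$ norm of the supremum by $C(\mathbb E\|\mathcal TU\|^2+d\|\mathcal T\|^2)$. ∎

*Proof of Proposition 3.2.* The matrix $Z$ is a standard Gaussian matrix plus an independent shift, on which we condition. Put $\Omega=(Z^\top Z)^{-1}$.

For a unit vector $v$, the number $1/(v^\top\Omega v)$ is the squared distance from $Zv$ to $Z(v^\perp)$. It stochastically dominates a $\chi^2_{N-m+1}$ variable. With $q=8m$, we get

$$\mathbb E(v^\top\Omega v)^q\le(N-17m)^{-q}.$$

Now average over $v$ uniform on the sphere. The average of $(v^\top\Omega v)^q$ is at least $\|\Omega\|_{\rm op}^q\,\mathbb Ev_1^{2q}$, and

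$$\mathbb Ev_1^{2q}=\prod_{i<q}\frac{2i+1}{m+2i}\ge(3e)^{-q}.$$

Hence $\|\Omega\|_{\rm op}$ has $L^q$ norm at most $20e/N$. ∎

*Proof of Proposition 3.3.* Let $\widetilde A$ minimize $\sum_i|X_{t_i}-e^{-\Delta A'}X_{t_{i-1}}|^2$ over $A'\in\mathbb A$. Put $R(A')=(e^{-\Delta A'}-e^{-\Delta A})/\Delta$. For small $\Delta_0$, this map is bi-Lipschitz with constants $1/2$ and $2$, in both the Frobenius and the operator norm. The estimator satisfies $\mathcal C(\widetilde A)\le0$, where

$$\mathcal C(A')=\|R(A')\mathbf X\|_2^2-2\sum_i\big\langle R(A')X_{t_{i-1}},\,X_{t_i}-e^{-\Delta A}X_{t_{i-1}}\big\rangle.$$

The second sum is a martingale, so $\mathbb E_A\mathcal C(A')\ge cT\|A'-A\|_2^2$.

The increment $\mathcal C(A')-\mathcal C(A'')$ is a Gaussian quadratic form. By the Poincaré inequality and martingale orthogonality, its variance is at most $CT\|A'-A''\|_2^2$. By (2), its norm on the Cameron–Martin space is at most $C\|A'-A''\|_{\rm op}$. The Hanson–Wright inequality shows that the centred increment exceeds $\sqrt u\,d_2+u\,d_1$ in absolute value with probability at most $2e^{-u}$, where

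$$d_2=C\sqrt T\|A'-A''\|_2,\qquad d_1=C\|A'-A''\|_{\rm op}.$$

For a process with such increments and $u\ge1$, [11, Theorem 3.5] bounds the oscillation, with probability at least $1-e^{-u}$, by a constant times

$$\int_0^\infty\Big(\sqrt{\ln N(d_2,\eta)}+\ln N(d_1,\eta)\Big)d\eta+\sqrt u\,{\rm diam}(d_2)+u\,{\rm diam}(d_1).$$

Here $N$ denotes covering numbers. In any norm, the $s$-sparse matrices in a ball of radius $r$ are covered by $\binom{d^2}s(Cr/\eta)^s$ balls of radius $\eta\le r$. Hence, with the same probability,

$$\sup_{A'\in\mathbb A,\ \|A'-A\|_2\le2r}|\mathcal C(A')-\mathbb E_A\mathcal C(A')|\le C\big(r\sqrt{T(\kappa+u)}+\kappa+u\big).$$

Take $u$ to be a small multiple of $Tr^2$. This gives

$$\mathbb P_A\big(r<\|\widetilde A-A\|_2\le2r\big)\le e^{-cTr^2}\quad\text{whenever }Tr^2\ge C\kappa.$$

Summing over dyadic $r$ yields $\mathbb E_A\|\widetilde A-A\|_2^2\le C\kappa/T$. Finally, round $\widetilde A$ to a finite $T^{-1/2}$-net of $\mathbb A$. ∎
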